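# Spurious Clusters in Random Forest Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion map of a random forest classifier often shows the training classes as well separated clusters. We ask when it would do so if the labels were pure noise. A linear projection needs a number of features $d$ proportional to the sample size $n$ to produce such a picture. We prove that for forests the relevant scale is $\log n$. Consider subsampled CART trees with regular splits, a large constant leaf size, and a large constant `mtry`. If $d/\log n\to\infty$, the first diffusion coordinate converges to the noise label. If $d\to\infty$ and $d/\log n\to0$, the two classes merge in the embedding. For fully grown trees with Breiman's unmodified splitting rule and default `mtry`, polylogarithmically many features suffice for separation, and we determine the form of the entire kernel in operator norm. The proofs rest on two facts that hold for any splitting rule: the forest kernel is a low-order U-statistic in the *features*, and subsampling keeps label noise away from eigenvalues near one.

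## 1 Introduction

Low-dimensional pictures are a common way to judge whether data have structure. Random forests (RFs) [2] are an attractive source of such pictures, since they learn a similarity between samples that adapts to the prediction task. Vu, Kapar, Wright and Watson [1] build an autoencoder on this idea. Their encoder is the diffusion map [3] of the RF kernel, and it accepts supervised as well as unsupervised forests. In one of their examples, the first coordinate of a supervised embedding separates two leukemia types among 72 patients with 3572 genes.

That signal is real, as the out-of-bag accuracy confirms. But the embedding is computed from the same labels that color the plot. *Would the classes also separate if the labels meant nothing?*

If every tree fits every sample perfectly, the label vector is trivially an eigenvector with eigenvalue one. Actual forests hide a constant fraction of the sample from each tree, and the hidden points land in leaves without regard to their labels. The label vector must then compete for the top of the spectrum with eigenvectors that describe the features.

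We determine the outcome of this competition. Our contributions are as follows. (1) We show that a forest of depth $h$ with $m$ candidate features per node concentrates as well as $d/(mh)$ forests grown on disjoint sets of features. (2) We prove a distribution-free bound, of optimal order, on how much label noise can enter eigenvectors with eigenvalue near one. (3) We combine these results to locate a threshold for spurious separation at $d\asymp\log n$. (4) We show that fully grown CART forests separate noise labels with polylogarithmically many features, and that the rest of their spectrum is flat.

Sect. 2 fixes notation and reviews earlier work. Sects. 3 and 4 treat arbitrary splitting rules, and Sect. 5 applies the results to CART. We discuss consequences and limitations in Sect. 6 and conclude in Sect. 7. All proofs are in Appx. A.

## 2 Background

Let $\mathbf X\in\mathbb R^{n\times d}$ hold the features and $\mathbf y\in\{\pm1\}^n$ the labels. Each tree draws a *bag* $S\subset[n]$ uniformly among sets of size $a=\lfloor\alpha n\rfloor$, where $\alpha\in(0,1)$ is fixed. Each node independently draws a uniform set of $m$ *candidate* features (`mtry`). A *rule* examines the labels and candidate features of the node's in-bag points. It either stops or cuts one candidate so that both children receive in-bag points. Rules may be randomized and must treat the points symmetrically, but are otherwise arbitrary.

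Route all $n$ points through a tree. Set $P_{ij}=1/|L|$ if $i$ and $j$ share a leaf $L\subseteq[n]$, and $P_{ij}=0$ otherwise. Then $\mathbf P$ is the orthogonal projection that averages over leaves. The kernel matrix of [1] for $B$ independent trees, and its infinite-forest version, are

$$\mathbf K_B=\frac1B\sum_{b=1}^B\mathbf P_b,\qquad \mathbf K=\mathbb E[\mathbf P\mid\mathbf X,\mathbf y].$$

Both are positive semidefinite and doubly stochastic. Honest trees are included, with $S$ the subsample that selects the splits.

Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $\mathbf K_B$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $\mathbf v_j$. Point $i$ receives the code

$$\mathbf z_i=\sqrt n\,\big(\mathbf v_1(i),\dots,\mathbf v_{d_{\mathcal Z}}(i)\big).$$

We omit the diffusion factors $\lambda_j^t$, which only rescale the coordinates.

The possibility of misleading plots has been noticed before. Hastie et al. [4, Sect. 15.3.3] remark that proximity plots often look alike whatever the data. The closest work to ours is that of Rhodes et al. [5], who argue and show empirically that counting in-bag points exaggerates class separation, and who propose a corrected proximity. Aumon et al. [6] place such variants in a common algebraic framework. Vu and Watson [7] obtain regression rates under an assumed eigenvalue decay for a reference operator, and treat the spectrum of the fitted kernel empirically. To our knowledge, no earlier theorem says when a fitted forest's leading eigenvector follows noise labels.

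Known mechanisms for separating noise need far more features than ours. The best linear function of $d<n$ features has expected squared correlation $d/(n-1)$ with randomly permuted labels, so the data piling of linear discriminants [8] requires $d$ of order $n$. In forests, a single noise feature can split a small sample perfectly at the root [9]. For balanced classes this requires exponentially many candidates.

Our tools have several precedents. Forests are well known to be U-statistics in the *samples* [10], and random subspace ensembles [11] are U-statistics in the features by construction. We use Hoeffding's device of writing a U-statistic as an average over disjoint blocks [12], and a discrepancy argument in the style of Kahn and Szemerédi [13]. Sect. 4 is related in spirit to the assumption-free stability of bagged predictions [14].

## 3 Concentration

A deep tree may have order $n$ nodes, each with its own candidates, and so may use every feature. However, row $i$ of $\mathbf P$ depends only on the path of point $i$. The infinite-forest kernel is therefore unchanged if all nodes at the same depth share one candidate set. Such a tree reads at most $mh$ features.

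**Lemma 3.1 (Feature blocks).** *Suppose that trees have depth at most $h$ and that $r:=\lfloor d/(mh)\rfloor\ge1$. For each $J\subseteq[d]$ of size $mh$ there is an infinite-forest kernel $\mathbf K_J$, whose trees treat the points symmetrically and read only $\mathbf y$ and the columns in $J$, such that*

$$\mathbf K=\mathbb E\Big[\frac1r\sum_{b=1}^r\mathbf K_{J_b}\;\Big|\;\mathbf X,\mathbf y\Big].\tag{1}$$

*Here $J_1,\dots,J_r$ are uniformly random disjoint sets of size $mh$.*

Let $\mathcal G$ be the group of permutations of $[n]$ that preserve $\mathbf y$. For a matrix $\mathbf M$, let $\mathcal A\mathbf M$ be the average of $\pi\mathbf M\pi^\top$ over $\pi\in\mathcal G$. This replaces each entry by an average over its class block, treating the diagonal separately. Write $\operatorname{off}(\mathbf M)$ for $\mathbf M$ with its diagonal set to zero, and $\mathbf u$ for the centered label vector scaled to unit length. Matrix norms are operator norms.

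**Theorem 3.2 (Kernel collapse).** *Take any rule, with $r\ge1$ as in Lemma 3.1. Fix $\mathbf y$ with at least $n/3$ points in each class. Suppose that the columns of $\mathbf X$ are independent and that the law of each is invariant under $\mathcal G$. For an absolute constant $C$, the following hold with probability at least $1-C/n$:*

(a) $\ \|\mathbf K-\mathbb E\mathbf K\|\le C\sqrt{(\log n)/r}$.

(b) $\ \|\operatorname{off}(\mathbf K-\mathcal A\mathbf K)\|\le Cr^{-1/5}$.

(c) $\ \big(\mathbf u^\top\mathbf K\mathbf u-\max_iK_{ii}\big)\sin\angle(\mathbf v_1,\mathbf u)\le C\big(r^{-1/5}+\sqrt{(\log n)/B}\big)$.

The hypothesis covers every model in which the samples are i.i.d. and the features are independent given the class. The signal may be strong, sparse or absent.

The quantity $\mathbf u^\top\mathbf K\mathbf u$ is the average fraction of label variance explained by a tree's leaves. Suppose it exceeds the largest diagonal entry by a constant. Then for $r\to\infty$ and $B/\log n\to\infty$, the first coordinate is the label, whatever the strength of the signal. Part (b) has no factor $\log n$, which will let us find the exact order of the threshold.

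## 4 Subsampling

Our next result limits where in the spectrum noise can appear. The quantity $\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f$ is the expected within-leaf sum of squares of $\mathbf f$. We show that a vector for which it is small cannot correlate with label noise, even if the vector is chosen after seeing the labels.

**Definition 4.1 (Null model).** The entries of $\mathbf X$ are independent and uniform on $[0,1]$, and $n$ is even. The vector $\mathbf y$ is independent of $\mathbf X$ and uniform among sign vectors with sum zero.

**Theorem 4.2 (Noise rejection).** *Take any rule. Suppose either that* (i) *$\mathbf X$ is arbitrary, the labels are independent given $\mathbf X$, and $\boldsymbol\xi=\mathbf y-\mathbb E[\mathbf y\mid\mathbf X]$; or that* (ii) *the null model holds and $\boldsymbol\xi=\mathbf y$. Then for all $\theta\ge2$,*

$$\mathbb E\,\sup_{\mathbf f\ne0}\frac{\langle\boldsymbol\xi,\mathbf f\rangle^2}{\|\mathbf f\|^2+\theta\,\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f}\le C_\alpha\Big(1+\frac n{\log\theta}\Big),$$

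*where $C_\alpha$ depends only on $\alpha$. In case* (i), *the order $n/\log\theta$ cannot be improved.*

Take $\theta=1/\epsilon$. The eigenvectors of $\mathbf K$ with eigenvalue above $1-\epsilon$ then jointly capture expected noise energy $O(1+n/\log(1/\epsilon))$, out of a possible $n$. No assumption on the dimension, depth or splitting criterion is needed.

## 5 Separation

We now specialize to CART. Order the $N$ in-bag points of a node by a candidate feature, and let $\mu$ be their mean label. Up to a constant factor, the decrease in total Gini impurity from cutting after $k$ points is the *gain*

$$G_k=\frac{N D_k^2}{k(N-k)},\qquad D_k=\sum_{l\le k}(y_{(l)}-\mu).$$

**Definition 5.1 (CART rule).** For $\gamma\in[0,1/4]$ and an integer $s\ge1$, the rule $\mathrm{CART}(\gamma,s)$ splits a node exactly when it is impure and $N\ge2s$. It maximizes the gain over the candidates and over cuts with $\min(k,N-k)\ge\max(s,\gamma N)$. Ties are broken by independent random priorities attached to the cuts, and thresholds lie midway between consecutive points.

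The constraint $\gamma>0$ is the standard regularity condition (A4) of [1]. The rule $\mathrm{CART}(0,1)$ is Breiman's.

**Definition 5.2 (Separating and merging).** Let $n\to\infty$ in the null model. The embedding *separates* the classes if $|\langle\mathbf v_1,\mathbf y\rangle|/\sqrt n\to1$ in probability. It *merges* them if, for every fixed $d_{\mathcal Z}$, the 1-Wasserstein distance between the empirical distributions of the two classes' codes tends to zero in probability.

Separation means that the first coordinate equals the label, up to a global sign and a vanishing mean squared error.

**Theorem 5.3 (Logarithmic threshold).** *Assume the null model and the rule $\mathrm{CART}(\gamma,s)$, with $\gamma>0$, $s$ and $m$ fixed. Let $d\to\infty$ and $B/\log n\to\infty$.*

(a) *If $d/\log n\to0$, the embedding merges the classes.*

(b) *There are constants $s_0,m_0$, depending only on $\alpha$ and $\gamma$, such that if $s\ge s_0$, $m\ge m_0$ and $d/\log n\to\infty$, the embedding separates the classes.*

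The threshold compares the number of features with the depth of a tree. With few features, a path cuts most of them many times. The features then produce eigenvalues near one, and Thm. 4.2 applies. With many features, a path sees a vanishing fraction of them, while every tree uses the same label vector.

Classification trees are usually grown to purity, with $m$ about $\sqrt d$. On noise, unconstrained CART favors cuts near the ends of a node [15], so even its depth needs an argument.

**Theorem 5.4 (Fully grown forests).** *Assume the null model and the rule $\mathrm{CART}(\gamma,1)$. Let $B/\log n\to\infty$, and allow $m\ge1$ to depend on $n$. Suppose that either*

(a) *$\gamma>0$ and $d/(m\log^2n)\to\infty$; or*

(b) *$\gamma=0$ and $d/(m^{4/3}\log^6n)\to\infty$.*

*Then there are deterministic $\tau_n\in[0,1]$ and $\beta_n$, with $\liminf\beta_n>0$, such that in probability*

$$\Big\|\mathbf K_B-\Big(\tau_n\mathbf I+(1-\tau_n)\frac{\mathbf 1\mathbf 1^\top}n+\beta_n\frac{\mathbf y\mathbf y^\top}n\Big)\Big\|\to0.\tag{2}$$

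*In particular, the embedding separates the classes, and $\max_{j\ge2}|\lambda_j-\tau_n|\to0$ in probability.*

For $m=\lfloor\sqrt d\rfloor$, the two conditions read $d\gg\log^4n$ and $d\gg\log^{18}n$. We have not optimized the second exponent.

## 6 Discussion

In wide data, class separation in a supervised forest embedding of the training set is not by itself evidence of signal. Two natural checks do not help. Under Thm. 5.4, the spurious coordinate stands above the rest of the spectrum by a constant gap, and it reappears when the forest is refitted with a new seed. Embedding held-out points through the Nyström extension in [1] does help, since an independent noise label is independent of its point's code. The size of the eigenvalue is also informative, since Thm. 4.2 excludes noise as the eigenvalue approaches one.

Our results have limitations. Thm. 3.2 assumes independent features within classes, and strong latent factors could compete with the label. Sect. 5 assumes balanced classes and is asymptotic, so it makes no numerical prediction for any particular dataset. We report no experiments, and we treat subsampling rather than the bootstrap. The threshold has matching orders only for large constant $s$ and $m$. For fully grown regular trees with fixed $m$, the range between $\log n$ and $\log^2n$ remains open. For $\gamma=0$, we prove only separation.

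## 7 Conclusion

A supervised forest embedding can display pure noise as two clean clusters once the number of features outgrows $\log n$. For regular trees with fixed `mtry`, subsampling prevents this below that scale. Natural next steps are to describe the transition at $d=c\log n$ and to analyze the out-of-bag proximities of [5].

## Appendix A: Proofs

Constants $c,C>0$ may change between occurrences. They are absolute until Appx. A.3, and may depend on $\alpha$ and $\gamma$ from then on. We write w.h.p. for "with probability tending to one." Besides textbook inequalities, we use two published results.

**(R1)** [16, Thm. 1.3] If $\mathbf A_1,\dots,\mathbf A_r$ are independent, centered, symmetric $n\times n$ matrices of norm at most one, then $\Pr(\|r^{-1}\sum_b\mathbf A_b\|\ge x)\le2ne^{-rx^2/8}$.

**(R2)** [17, Lemma 3.3] Let $\mathbf A$ be symmetric, with zero diagonal and rows of $\ell_1$ norm at most $2$, and let $0<\kappa\le1$. If $|\mathbf 1_U^\top\mathbf A\mathbf 1_V|\le\kappa\sqrt{|U||V|}$ for all disjoint $U,V$, then $\|\mathbf A\|\le C\kappa(1+\log(2/\kappa))$.

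Applying (R1) conditionally on the data gives, with probability at least $1-2/n$,

$$\|\mathbf K_B-\mathbf K\|\le4\sqrt{(\log n)/B}.\tag{3}$$

### A.1 Proof of Lemma 3.1 (Feature blocks)

Draw independent uniform candidate sets $\mathcal C_1,\dots,\mathcal C_h$. Grow a modified tree that uses $\mathcal C_t$ at every node of depth $t-1$. Along the path of a fixed point $i$, the candidate sets are independent and uniform, exactly as in the original tree. The leaf of $i$ therefore has the same law given the data. This leaf determines row $i$ of $\mathbf P$, so the modified projection $\mathbf P'$ satisfies $\mathbb E[\mathbf P'\mid\mathbf X,\mathbf y]=\mathbf K$.

Enlarge $\bigcup_t\mathcal C_t$ with uniformly chosen features to a set $J$ of size $mh$. By symmetry $J$ is uniform, and it is independent of the data. The matrix $\mathbf K_J=\mathbb E[\mathbf P'\mid\mathbf X,\mathbf y,J]$ has the stated properties, and its average over $J$ is $\mathbf K$. Each $J_b$ is uniform, which gives Eq. 1. ∎

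### A.2 Proof of Thm. 3.2 (Kernel collapse)

Given the blocks $J_b$, the matrices $\mathbf K_{J_b}$ are independent. Each has a law invariant under conjugation by $\mathcal G$. By Eq. 1 and Jensen's inequality, bounds on expected convex functions of their average pass to $\mathbf K$. The same is true after centering.

**(a)** The function $\Phi(\mathbf A)=\exp(r\|\mathbf A\|^2/16)$ is convex. Integrating the tail bound (R1) gives $\mathbb E\Phi(\mathbf K-\mathbb E\mathbf K)\le1+2n$. Apply Markov's inequality at level $n^2$.

**(b)** Put $\mathbf M=\mathbf K-\mathcal A\mathbf K$ and $\kappa=C_0r^{-1/4}$, with $C_0$ a large constant. The rows of $\operatorname{off}(\mathbf M)$ have $\ell_1$ norm at most $2$. By enlarging $C$, we may assume $\kappa\le1$ and $n\ge12$. By (R2), it suffices to prove

$$|\mathbf 1_U^\top\mathbf M\mathbf 1_V|\le\kappa\rho,\qquad\rho:=\sqrt{|U||V|},\tag{4}$$

for all disjoint nonempty $U,V$ with $|U|\le|V|=:\nu$. Both $\mathbf K$ and $\mathcal A\mathbf K$ are doubly stochastic, so the left side is at most $|U|=\rho^2/\nu$. We may therefore assume $\rho>\kappa\nu$.

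*Large pairs: $\rho>\kappa n/100$.* Let $\mathbf A$ be a fixed doubly stochastic matrix and let $\pi$ be uniform on $\mathcal G$. The variable $\mathbf 1_U^\top\pi\mathbf A\pi^\top\mathbf 1_V$ has mean $\mathbf 1_U^\top(\mathcal A\mathbf A)\mathbf 1_V$. It changes by at most $2$ when $\pi$ is composed with a transposition. Revealing $\pi$ one value at a time thus gives a martingale with $n$ increments bounded by $2$.

Conjugating each $\mathbf K_{J_b}$ by an independent copy of $\pi$ preserves its law. Hence $\mathbb E\exp(\theta\,\mathbf 1_U^\top\mathbf M\mathbf 1_V)\le e^{2n\theta^2/r}$ for all real $\theta$. So Eq. 4 fails with probability at most

$$2e^{-r\kappa^2\rho^2/(8n)}\le2e^{-C_0^4n/80000}.$$

There are at most $3^n$ pairs, so their total failure probability is at most $2e^{-n}$ for large $C_0$.

*Small pairs: $\rho\le\kappa n/100$.* Off-diagonal entries of $\mathcal A\mathbf K$ are at most $1/(n/3-1)\le4/n$. Thus

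$$0\le\mathbf 1_U^\top(\mathcal A\mathbf K)\mathbf 1_V\le\zeta:=4\rho^2/n\le\kappa\rho,$$

and Eq. 4 can fail only if $\mathbf 1_U^\top\mathbf K\mathbf 1_V>\kappa\rho$.

Fix a block $J$. Draw one of its trees, and let $\sigma$ permute each leaf uniformly at random. Then $\mathbf 1_U^\top\mathbf K_J\mathbf 1_V$ is the conditional mean, given $\mathbf X$, of $Z=|\sigma(U)\cap V|$.

The law of $\sigma$ is invariant under conjugation by those elements of $\mathcal G$ that fix $U$ pointwise. Each class has at least $n/4$ points outside $U$. Averaging over these conjugations shows that $\Pr(\sigma(U')\subseteq V)\le(4\nu/n)^{|U'|}$ for all $U'\subseteq U$. For $\theta\ge0$, it follows that

$$\mathbb Ee^{\theta Z}=\sum_{U'\subseteq U}(e^\theta-1)^{|U'|}\Pr(\sigma(U')\subseteq V)\le\exp(\zeta e^\theta).$$

Jensen's inequality and independence of the blocks give $\mathbb E\exp(r\theta\,\mathbf 1_U^\top\mathbf K\mathbf 1_V)\le\exp(r\zeta e^\theta)$. Choose $e^\theta=\kappa\rho/\zeta$. The failure probability is then at most $e^{-r\kappa\rho x}$, where $x=\log(\kappa n/(4e\rho))\ge1$. Moreover,

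$$\log(en/\nu)\le\log(en/\rho)=x+\log(4e^2/\kappa)\le6x/\kappa.$$

Since $\rho>\kappa\nu$ and $r\kappa^3\ge C_0^4\ge30$, the failure probability is at most $(en/\nu)^{-5\nu}$. There are at most $(en/\nu)^{2\nu}$ pairs with $|V|=\nu$. Finally, $\sum_{\nu\le n}(en/\nu)^{-3\nu}\le n(en)^{-3}$, which proves (b).

**(c)** Let $\epsilon=\|\operatorname{off}(\mathbf M)\|$, $\epsilon'=\|\mathbf K_B-\mathbf K\|$ and $\Delta=\max_iK_{ii}$. Because $\mathbf M\mathbf 1=0$ and $y_i=\pm1$,

$$\|\operatorname{diag}(\mathbf M)\mathbf y\|=\|\operatorname{diag}(\mathbf M)\mathbf 1\|=\|\operatorname{off}(\mathbf M)\mathbf 1\|\le\epsilon\sqrt n.$$

Thus $\|\mathbf M\mathbf y\|\le2\epsilon\sqrt n$. The centered label vector has squared length at least $8n/9$, so $\|\mathbf M\mathbf u\|\le3\epsilon$.

Let $\mathbf w$ be the component of $\mathbf v_1$ orthogonal to $\mathbf u$. It sums to zero on each class. Therefore $\mathbf w^\top(\mathcal A\mathbf K)\mathbf u=0$ and $\mathbf w^\top\operatorname{off}(\mathcal A\mathbf K)\mathbf w\le0$. Consequently,

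$$\lambda_1\|\mathbf w\|^2=\mathbf w^\top\mathbf K_B\mathbf v_1\le(3\epsilon+\epsilon')\|\mathbf w\|+(\Delta+\epsilon+\epsilon')\|\mathbf w\|^2.$$

Since $\lambda_1\ge\mathbf u^\top\mathbf K\mathbf u-\epsilon'$, we obtain $(\mathbf u^\top\mathbf K\mathbf u-\Delta)\|\mathbf w\|\le4\epsilon+3\epsilon'$. Apply (b) and Eq. 3. ∎

### A.3 Proof of Thm. 4.2 (Noise rejection)

Let $\delta=(1-\alpha)/2$. We may assume $n\ge2/\delta$. Draw a uniform set $T$ of size $\ell=\lceil\delta n\rceil$, and then draw the bag uniformly from $T^c$. This leaves the law of the bag unchanged. Define

$$\mathbf R_T=\mathbf I+\theta\big(\mathbf I-\mathbb E[\mathbf P\mid\mathbf X,\mathbf y,T]\big).$$

This matrix does not depend on the labels in $T$. Its average over $T$ is $\mathbf I+\theta(\mathbf I-\mathbf K)$.

Let $\boldsymbol\xi_T$ agree with $\boldsymbol\xi$ on $T$ and vanish elsewhere. Since $\mathbb E_T\boldsymbol\xi_T=(\ell/n)\boldsymbol\xi$, Cauchy–Schwarz gives, for every $\mathbf f$,

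$$\delta^2\langle\boldsymbol\xi,\mathbf f\rangle^2\le\mathbb E_T\big[\boldsymbol\xi_T^\top\mathbf R_T^{-1}\boldsymbol\xi_T\big]\cdot\mathbf f^\top\big(\mathbf I+\theta(\mathbf I-\mathbf K)\big)\mathbf f.$$

Condition on $\mathbf X$, $T$ and the labels outside $T$. In case (i), the second moment matrix of $\boldsymbol\xi_T$ is at most $\mathbf I$. In case (ii), the labels in $T$ are exchangeable with a fixed sum $Y_T$. Their second moment matrix has eigenvalue $Y_T^2/\ell$ on $\mathbf 1_T$, and its other eigenvalues are at most $\ell/(\ell-1)\le2$. Also $\mathbb EY_T^2\le\ell$ and $\mathbf R_T^{-1}\preceq\mathbf I$. In both cases, therefore,

$$\mathbb E\,\boldsymbol\xi_T^\top\mathbf R_T^{-1}\boldsymbol\xi_T\le1+2\,\mathbb E\operatorname{tr}\mathbf R_T^{-1}.$$

To bound the trace, use $1/(\mathbf R_T^{-1})_{ii}=\min\{\mathbf f^\top\mathbf R_T\mathbf f:f_i=1\}$. Given $\mathbf f$ with $f_i=1$, let $A=\{j:f_j>1/2\}$ and $k=|A|$. Then $\|\mathbf f\|^2\ge k/4$.

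Suppose that $k\le\delta n/2$. Given $T$, the bag misses $A$ with probability at least

$$\prod_{j=0}^{k-1}\frac{n-\ell-a-j}n\ge(\delta/2)^k.$$

In that event, the leaf of $i$ contains an in-bag point with $f_j\le1/2$. So $\mathbf f^\top(\mathbf I-\mathbf P)\mathbf f\ge1/8$. Altogether,

$$\mathbf f^\top\mathbf R_T\mathbf f\ge\min\Big\{\frac{\delta n}8,\ \min_{k\ge1}\Big(\frac k4+\frac\theta8(\delta/2)^k\Big)\Big\}\ge c\min(n,\log\theta).$$

The last step follows by distinguishing whether $(\delta/2)^k\ge\theta^{-1/2}$. This proves the upper bound.

For optimality, let $d=1$ and let the feature take $n/k$ distinct values, each shared by a group of $k$ points. Let the labels be fair coins. Split until the in-bag points of each leaf have a single feature value. A group is itself a leaf whenever it and its neighboring groups meet the bag. For $\mathbf f$ constant on groups, it follows that

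$$\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f\le3(1-a/n)^k\|\mathbf f\|^2.$$

This is at most $\|\mathbf f\|^2/\theta$ when $k=\lceil C\log\theta\rceil$ and $n$ is a large multiple of $k$. Taking $\mathbf f$ to be the groupwise mean of $\mathbf y$ shows that the expected supremum is at least $n/(2k)$. ∎

### A.4 Proof of Thm. 5.3 (Logarithmic threshold)

We first record two properties of the null model. From now on, the *size* $N$ of a node counts its in-bag points, and $Y$ denotes their label sum.

Call a candidate *fresh* if it was not a candidate at any ancestor. The *history* of a node consists of $\mathbf y$, $S$, the random choices at its ancestors, and the columns they examined. It determines whether the node exists and which points it contains. Given the history and the candidate set, the fresh candidates order these points uniformly and independently. At depth less than $h$, the expected fraction of candidates that are not fresh, given the history, is at most $mh/d$.

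Next, condition on $\mathbf X$, $S$, the in-bag labels and the tree. The out-of-bag labels are exchangeable with sum $-Y_S$, where $Y_S=\sum_{i\in S}y_i$. For distinct $i,j\notin S$, we thus have

$$\mathbb E[y_i\mid\cdot]=-\frac{Y_S}{n-a},\qquad\mathbb E[y_iy_j\mid\cdot]\ge-\frac1{n-a-1},\qquad\mathbb E|Y_S|\le\sqrt n.\tag{5}$$

**(a)** We begin with a cell-shrinking argument in the manner of [18]. Boxes have VC dimension $2d=o(\log n)$. By the VC inequality, the following event holds w.h.p.: the in-bag empirical distribution of each class is within $n^{-1/3}$ of Lebesgue measure on every box. Condition on a triple $(\mathbf X,\mathbf y,S)$ in this event.

Let $t_0=\lfloor\log n/(4\log(1/\gamma))\rfloor$. Every node of depth at most $t_0$ contains at least a fraction $n^{-1/4}$ of the bag. Its volume is therefore $1+o(1)$ times that fraction, and it is impure and is split. Each of the first $t_0$ cuts on a path thus multiplies one side length by at most $1-\gamma/2$.

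Fix a point. Let $\ell_j\le1$ be the side lengths of its node at depth $t$, and put $R_t=\sum_j\ell_j$. The side that is cut is at least as long as the product of the candidate side lengths. Drawing the candidates one at a time gives

$$\mathbb E[R_t-R_{t+1}\mid\text{past}]\ge\frac\gamma2\Big(\frac{(R_t-m+1)_+}d\Big)^m.$$

Sum over $t<t_0$ and use that $R_t$ decreases from $d$. This yields

$$\mathbb E\Big(\frac{(R_{t_0}-m+1)_+}d\Big)^m\le\frac{2d}{\gamma t_0}\to0.$$

Hence $\mathbb ER_{t_0}=o(d)$. The squared distance from a point to its leaf mean is at most $R_{t_0}$ on our event, and at most $d$ always. So $\mathbb E\operatorname{tr}\big(\mathbf X^\top(\mathbf I-\mathbf K_B)\mathbf X\big)=o(nd)$.

The sample covariance of $\mathbf X$ differs from $\mathbf I/12$ by $O_P(d/\sqrt n)$ in Frobenius norm, so it is at least $\mathbf I/13$ w.h.p. Apply Ky Fan's minimum principle to the span of the centered columns. W.h.p.,

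$$\sum_{j\le d}(1-\lambda_j)\le\frac{13}n\operatorname{tr}\big(\mathbf X^\top(\mathbf I-\mathbf K_B)\mathbf X\big)=o_P(d).$$

Thus $\lambda_{d_{\mathcal Z}}\to1$ in probability for each fixed $d_{\mathcal Z}$.

Now let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and put $f_i=\varphi(\mathbf z_i)$. Then $\|\mathbf f\|^2\le nd_{\mathcal Z}$, and

$$\mathbf f^\top(\mathbf I-\mathbf K_B)\mathbf f\le\frac12\sum_{i,j}(\mathbf K_B)_{ij}\|\mathbf z_i-\mathbf z_j\|^2=n\sum_{j\le d_{\mathcal Z}}(1-\lambda_j).$$

By Eq. 3, $\mathbf f^\top(\mathbf I-\mathbf K)\mathbf f=o_P(n)$ uniformly in $\varphi$.

The Wasserstein distance between the classes is $\sup_\varphi2\langle\mathbf y,\mathbf f\rangle/n$. For fixed $\theta$, its square is at most $4(d_{\mathcal Z}+o_P(1))/n$ times the supremum in Thm. 4.2. Apply Markov's inequality, let $n\to\infty$, and then let $\theta\to\infty$.

**(b)** Trees have depth at most $h=\lceil\gamma^{-1}\log n\rceil$, so $r\to\infty$. Also $K_{ii}\le1/s$ for all $i$. By Thm. 3.2(c), it suffices to show that $\mathbf u^\top\mathbf K\mathbf u\ge3/s$ w.h.p. Given $\mathbf y$, this variable has variance at most $1/r$ by Eq. 1. Its conditional mean does not depend on $\mathbf y$, by symmetry. It remains to bound the mean.

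Let $Y',Y''$ be the label sums on the two sides of a cut. Maximizing $G_k$ is equivalent to maximizing

$$\Gamma_k=\frac{Y'^2}k+\frac{Y''^2}{N-k}=G_k+\frac{Y^2}N.$$

Put $g=(8/(\alpha\gamma))^2$. There are $N_g$ and $p_g>0$ such that, for any $N\ge N_g$ labels in uniformly random order, $\Pr(\Gamma_{\lfloor N/2\rfloor}\ge g)\ge p_g$. This is immediate if $Y^2\ge gN$. Otherwise $\mu^2<g/N$, and the hypergeometric central limit theorem gives $G_{\lfloor N/2\rfloor}\Rightarrow\chi_1^2$ along any such sequence of nodes.

Choose $s_0\ge\max(N_g,4/\alpha^2)$, and choose $m_0$ with $(1-p_g)^{m_0}\le1/4$. The median cut is always admissible, and all candidates are fresh with probability $1-o(1)$. So, given its history, any node that is split attains $\Gamma\ge g$ with probability at least $1/2$. In that event $|Y'|+|Y''|\ge\sqrt{sg}$.

On each root-to-leaf path, mark the first node that is a leaf or has $N\le2s/\gamma$. For large $n$, the marked nodes partition the bag and each has $N\ge2s$. A marked leaf is therefore pure, and has $|Y|=N\ge2N/(\alpha\sqrt s)$. Any other marked node satisfies

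$$\mathbb E\big[|Y'|+|Y''|\;\big|\;\text{history}\big]\ge\tfrac12\sqrt{sg}\ge\frac{2N}{\alpha\sqrt s}.$$

Further cuts cannot decrease the sum of absolute label sums. Summing over leaves $L$ gives $\mathbb E\sum_L|Y_L|\ge2a/(\alpha\sqrt s)$.

Let $f_i\in\{\pm1\}$ be the sign of $Y_L$ for the leaf containing $i$, with $f_i=1$ if $Y_L=0$. Then $\mathbf P\mathbf f=\mathbf f$, so $\mathbf y^\top\mathbf P\mathbf y\ge\langle\mathbf y,\mathbf f\rangle^2/n$. By Eq. 5, $\mathbb E\langle\mathbf y,\mathbf f\rangle\ge\mathbb E\sum_L|Y_L|-\sqrt n$. Jensen's inequality now gives $\mathbb E\,\mathbf u^\top\mathbf K\mathbf u\ge4/s-o(1)$. ∎

### A.5 Proof of Thm. 5.4 (Fully grown forests)

In case (a), set $h=\lceil\gamma^{-1}\log n\rceil$, which bounds the depth. In case (b), set

$$h_1=\lceil m^{1/3}\log^4n\rceil,\qquad N_0=\lceil C_1h_1\log n\rceil,\qquad h=h_1+N_0,$$

with $C_1$ a large constant. In both cases, $r=\lfloor d/(mh)\rfloor$ satisfies $r/\log n\to\infty$. We need to show that few points are deep, and that a constant fraction of the bag shares its leaf with other in-bag points.

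**Lemma A.1 (Depth).** *In case* (b), *the leaf of a fixed point has depth at most $h$ w.h.p.*

*Proof.* We may assume $m\le n^3$, since otherwise $h\ge n$. Define $g$ by $e^{0.45g}=m\log^2n$, so that $g\to\infty$ and $g=O(\log n)$. Call a cut *central* if $\min(k,N-k)>N/100$.

*Step 1: large gains are rare.* For any $N\ge100$ labels in uniformly random order, and any $x>0$, we claim that

$$\Pr\big(\max_kG_k>x\big)\le C(\log N)\,e^{-0.45x}.\tag{6}$$

By reversal, it suffices to treat $k\le N/2$. As in [19], $M_k=D_k/(N-k)$ is a martingale. Given the past, its $k$th increment lies in an interval of length $2/(N-k)$. With $\omega_k=k/(N(N-k))$, we have

$$G_k=M_k^2/\omega_k,\qquad\sum_{l\le k}(N-l)^{-2}\le1.02\,\omega_k.$$

Divide the values of $k$ into $O(\log N)$ intervals on which $\omega_k$ varies by a factor of at most $1.05$. On each, the maximal Azuma–Hoeffding inequality bounds the probability by $2\exp(-x/(2\cdot1.02\cdot1.05))$. This proves Eq. 6.

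*Step 2: a central cut can win.* We claim that there is $\eta>0$ such that, for large $n$, if $N_0\le N\le n$ and $|\mu|\le\eta$, then a uniformly random order satisfies

$$\Pr\big(G_{\lfloor N/2\rfloor}>g\text{ and all noncentral gains are at most }g\big)\ge ce^{-0.6g}.\tag{7}$$

Let $k=\lfloor N/2\rfloor$. Let $H$ count the positive labels among the first $k$, and let $N_\pm$ be the class counts. For $j=\mathbb EH+x$ with $|x|\le\eta N$,

$$\log\frac{\Pr(H=j+1)}{\Pr(H=j)}=\log\frac{(N_+-j)(k-j)}{(j+1)(N_--k+j+1)}=-\frac{(16+O(\eta))x}N+O(1/N).$$

The mode of $H$ is within one of its mean, and has probability at least $c/\sqrt N$ by Chebyshev's inequality. Hence $\Pr(H=j)\ge cN^{-1/2}e^{-(8+O(\eta))x^2/N}$.

Sum over the window $\sqrt g<4x/\sqrt N\le\sqrt g+1$, which lies in the permitted range because $g=o(N)$. For small $\eta$, the window has probability at least $ce^{-0.6g}$. Within it, $D_k=2x$, so $G_k\ge16x^2/N>g$.

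Given $H$, each half is in uniformly random order. Apply Eq. 6 to each half as a node of its own. With probability $1-O(\log^{-1/2}n)$, all gains within the halves are at most $3g/4$. In that event, for $l\le N/100$,

$$|D_l|\le\sqrt{3lg/4}+2xl/k\le0.98\sqrt{lg}.$$

So $G_l\le D_l^2/(0.99\,l)<g$. The other end is treated in the same way, and Eq. 7 follows.

*Step 3: large nodes are balanced.* Follow the path of the fixed point for $h_1$ rounds, with independent candidate sets $\mathcal C_1,\dots,\mathcal C_{h_1}$. Given these sets, $\mathbf X$ and $S$, each round selects a candidate, a rank and a side. The in-bag sets that can occur thus belong to a family of size at most $(2mn)^{h_1}$ that does not depend on $\mathbf y$.

By Hoeffding's inequality for sampling without replacement, a fixed set of size at least $N_0$ has $|\mu|>\eta$ with probability at most $2e^{-\eta^2N_0/2}$. For large $C_1$, a union bound shows that w.h.p. every node of size at least $N_0$ in these rounds has $|\mu|\le\eta$.

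*Step 4: reused candidates rarely interfere.* Call a round *blocked* if its node has $N\ge N_0$ and one of the following occurs: fewer than $m/2$ candidates are fresh, or some candidate that is not fresh has a gain above $g$.

The first event has probability at most $2mh_1/d$. The probability that some candidate was already *cut* on the path is at most $mh_1/d$.

For the other candidates, fix a feature $j$. Grow the path with $j$ deleted from all candidate sets, using the same priorities and stopping if a candidate set is empty. This path is independent of column $j$. It agrees with the true path until $j$ is first cut. By Eq. 6, the probability that in a given round $N\ge N_0$, and $j$ is a candidate that has not yet been cut and has a gain above $g$, is at most $(m/d)\cdot C/(m\log n)$.

Summing over $j$, each round is blocked with probability at most $3mh_1/d+C/\log n=o(1)$. By Markov's inequality, w.h.p. at most half of the rounds are blocked.

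*Step 5: counting central cuts.* Call a round *open* if $N\ge N_0$, $|\mu|\le\eta$, and it is not blocked. This is decided before its fresh columns are revealed.

In an open round, the chosen cut is central if one fresh candidate satisfies the event in Eq. 7 and the other fresh candidates have all gains at most $g$. These events are disjoint for different choices of the first candidate. By Eqs. 6 and 7, a central cut therefore has conditional probability at least

$$cme^{-0.6g}=cm^{-1/3}\log^{-8/3}n.$$

A binomial variable with this success probability and $\lfloor h_1/2\rfloor$ trials has mean at least $c\log^{4/3}n$. But a path has at most $100\log n$ central cuts. By stochastic domination, w.h.p. fewer than $h_1/2$ rounds are open.

With Steps 3 and 4, this shows that w.h.p. the path ends or reaches size below $N_0$ within $h_1$ rounds. Fewer than $N_0$ further cuts are then possible. ∎

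**Lemma A.2 (Shared leaves).** *Let $a_L$ be the size of leaf $L$, and put $W=\sum_L(a_L-1)$. In both cases, $\mathbb EW\ge cn$ for large $n$.*

*Proof.* Call a leaf *shared* if $a_L\ge2$. There are at most $W$ shared leaves, and they hold at most $2W$ in-bag points. By Lemma A.1, the expected number of internal nodes at depth $h$ or more is $o(n)$. Every other internal node has a fresh candidate with conditional probability at least $1/2$.

Let $F$ count the impure nodes of size $3$ or $4$. At such a node all cuts are admissible. A fresh candidate separates the classes with probability at least $1/3$, and then one child is a shared leaf. Hence

$$\mathbb EF\le6\,\mathbb EW+o(n).\tag{8}$$

Call a node *minimal* if it has size at least $3$ and no child of size at least $3$. A minimal node is a shared leaf or is counted by $F$. So there are at most $W+F$ of them.

*Case (a).* On each path, mark the first node that is a leaf or has size at most $3/\gamma$. Each marked node has size at least $3$, so its subtree contains a minimal node. Therefore $a\le2W+(3/\gamma)(W+F)$, and Eq. 8 finishes this case.

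*Case (b).* Let $p\le1/2$ be the minority fraction at an internal node, choosing either class in a tie. A cut with $j$ minority points among the first $k$ has gain $4N(j-kp)^2/(k(N-k))$. Call the node *lopsided* if $p\le1/4$, and *mixed* if $p>1/4$ and $N\ge3$. Let $F'$ count the mixed nodes.

At a mixed node with $N\ge5$, a fresh candidate begins with two minority points with probability at least $p^2/2\ge1/32$. Cutting them off has larger gain than cutting off any single point or any impure pair. In that event, either one child is a shared leaf of size $2$, or both children have size at least $3$. There are at most $W$ nodes of the first kind. Nodes of the second kind are branch points of the subtree of nodes of size at least $3$, so there are at most $W+F$ of them. With Eq. 8, this gives

$$\mathbb EF'\le\mathbb EF+64(2\,\mathbb EW+\mathbb EF)+o(n)\le C\,\mathbb EW+o(n).\tag{9}$$

A lopsided node never cuts off a single majority point. Indeed, moving such a cut one place inward increases the gain, because

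$$\frac{\min(2p,1-2p)^2}{2(N-2)}=\frac{2p^2}{N-2}>\frac{p^2}{N-1}.$$

We claim that, at every node with $N\ge2$, the value $|Y|$ is at most the number of mixed nodes in its subtree plus the number of its in-bag points that end in shared leaves. This is clear for leaves and impure pairs. If neither child is a singleton, it follows by induction and the triangle inequality. Removing a singleton at a mixed node lowers $|Y|$ by at most one, and the node itself supplies that unit. Removing a singleton at a lopsided node increases $|Y|$. This proves the claim.

A lopsided node has $N\le2|Y|$. By the claim, the lopsided nodes with no lopsided ancestor have total size at most $2(2W+F')$. Every other in-bag point lies in a shared leaf or in a child of size at most $2$ of a mixed node. There are at most $2W+4F'$ such points. So $a\le6W+6F'$, and Eq. 9 finishes the proof. ∎

We now prove the theorem.

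**The mean kernel.** The matrix $\bar{\mathbf K}=\mathbb E[\mathbf K\mid\mathbf y]$ is invariant under $\mathcal G$. It is also invariant under permutations that exchange the classes, because CART treats $\mathbf y$ and $-\mathbf y$ alike. Since its rows sum to one, it has the form displayed in Eq. 2. By symmetry, $\tau_n$ and $\beta_n$ do not depend on $\mathbf y$. As an eigenvalue of $\bar{\mathbf K}$, $\tau_n$ lies in $[0,1]$.

**The gap.** Subtracting $\operatorname{tr}\bar{\mathbf K}$ from $\mathbf y^\top\bar{\mathbf K}\mathbf y$ gives

$$(n-1)\beta_n-(1-\tau_n)=\mathbb E\sum_{i\ne j}P_{ij}y_iy_j.$$

The in-bag labels in each leaf agree. By Cauchy–Schwarz, pairs of in-bag points therefore contribute $\sum_La_L(a_L-1)/|L|\ge W^2/n$. By Eq. 5 and the row sums of $\mathbf P$, the remaining pairs contribute at least $-2\sqrt n-2$ in expectation. Lemma A.2 now gives $\liminf\beta_n>0$.

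**Concentration.** Let $\mathbf P^{(h)}$ and $\mathbf K^{(h)}$ correspond to trees stopped at depth $h$. The difference $\mathbf P-\mathbf P^{(h)}$ is an orthogonal projection supported on the points whose leaves are deeper than $h$. Thus

$$0\preceq\mathbf K-\mathbf K^{(h)}\preceq\operatorname{diag}(q_1,\dots,q_n),$$

where $q_i$ is the probability, given the data, that point $i$ has depth greater than $h$. In case (a), every $q_i$ is zero. In case (b), Lemma A.1 and symmetry give $\mathbb E[q_i\mid\mathbf y]=o(1)$ uniformly in $i$.

Whether point $i$ is deep is determined by the first $h$ rounds of its path. The proof of Lemma 3.1 therefore applies to $q_i$ as well. Hoeffding's inequality and a union bound then give, w.h.p.,

$$\max_iq_i\le o(1)+C\sqrt{(\log n)/r}=o(1).$$

So both $\mathbf K-\mathbf K^{(h)}$ and its conditional mean given $\mathbf y$ tend to zero in norm. Applying Thm. 3.2(a) to $\mathbf K^{(h)}$, and then Eq. 3, proves Eq. 2.

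On $\mathbf 1^\perp$, the matrix $\bar{\mathbf K}$ has the simple top eigenvalue $\tau_n+\beta_n$ for large $n$, with eigenvector $\mathbf y$. Its other eigenvalues equal $\tau_n$. The remaining claims follow from Weyl's inequality and the Davis–Kahan theorem. ∎
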